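\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\w}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rk}{\operatorname{rk}}
\title{\textbf{Sharp Bounds on the Loss of $D$-Efficiency for Factorial Experiments with Binary Response}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The information in a factorial experiment with binary response depends on unknown weights, one for each experimental condition. Yang, Mandal and Majumdar (2010) found the maximum loss of efficiency of $2^2$ designs both for a bounded range of weights and for unrestricted weights. We ask how the two losses are related, for an arbitrary model and an arbitrary design. We show that an error of a factor $\theta$ in the weights moves the loss of any design at most the fraction $1-1/\theta$ of the way to its unrestricted maximum, which has a closed form. This fraction is best possible and does not depend on the number of factors or parameters. It comes from a factorization of the ratio of two information determinants, which also tells how large an error is needed to reverse the ranking of two designs. For locally $D$-optimal designs we obtain a finer bound and determine when the fraction is attained.
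\end{abstract}

\section{Introduction}

We study how quickly a design for qualitative factors and a binary response can lose its $D$-efficiency as the assumed parameter values go wrong. Under a generalized linear model the parameters enter the information matrix only through a vector $\w$ of weights. For the $2^2$ main-effects model, Yang, Mandal and Majumdar (2010) located the worst weights in a given range and computed the maximum loss of a design. Letting the range grow without limit, they obtained a very simple formula for the unrestricted maximum. Their simulations also showed that the vulnerable designs are those that are nearly saturated. For $2^k$ experiments, Yang, Mandal and Majumdar (2016) identified most robust designs among the minimally supported ones and examined other designs by simulation. Idais (2026) treats robustness in single-factor models, and Wiens (2015) surveys robust design in general.

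Two guarantees are easy to obtain in any model. If the ratios of true to assumed weights differ from one another by a factor of at most $\theta$, a locally optimal design loses at most $1-1/\theta$. This is the bound given for the uniform $2^k$ design by Mandal, Yang and Majumdar (2010), and it ignores the design. Secondly, no design $\p$ loses more than its unrestricted maximum $R_\infty(\p)$, a bound that ignores the size of the error. It is natural to ask how much of $R_\infty(\p)$ an error of size $\theta$ can produce. We have not seen this question raised.

The answer is that the two guarantees multiply. More generally, write $R(\w,\p)$ for the loss of $\p$ at $\w$. For every model matrix, every design, optimal or not, and every $\tw$ within a factor $\theta$ of $\w$, we prove
\begin{equation}\label{eq:main}
R(\tw,\p)\le \frac1\theta\,R(\w,\p)+\Big(1-\frac1\theta\Big)R_\infty(\p).
\end{equation}
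Behind (\ref{eq:main}) is a statement about any two designs. As the weights vary, their relative efficiency $F$ ranges over an explicit interval $(F_-,F_+)$. We show that an error of a factor $\theta$ changes the odds $(F-F_-)/(F_+-F)$ by a factor of at most $\theta$. All of these bounds are attained in the $2^3$ experiment.

With a single parameter, the statement about odds is the classical fact that a positive linear map does not expand Hilbert's projective metric (Birkhoff (1957); see Lemmens and Nussbaum (2013), and Gautier and Tudisco (2018) for multilinear maps). Applied to determinants of order $d$, that fact gives $\theta^d$ in place of $\theta$. The main work is to remove the dependence on $d$. The inequality of Bloomfield and Watson (1975) and Knott (1975) is also related. In our terms it bounds the change in $F$ when the error in the weights is the reciprocal of the ratio of the two designs, whereas we allow an arbitrary error.

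As an illustration, take the uniform design for the $2^3$ main-effects model, and suppose that the largest weight is at most twice the smallest. Each of the two easy guarantees allows a loss of 50\%. By (\ref{eq:main}) the loss is at most 25\%, and this is its exact maximum.

Section 2 sets out the notation and some known facts. The factorization and the comparison of two designs are in section 3. Section 4 contains the bounds on the loss of efficiency. Section 5 treats the uniform design and two examples, and section 6 has closing remarks. The proofs of the theorems are collected in the appendix.

\section{$D$-efficiency of Factorial Designs: Preliminary Setup}

Let $X$ be an $n\times d$ model matrix of rank $d<n$, with rows $\x_1',\ldots,\x_n'$. By a \emph{$2^k$ model} we mean that $n=2^k$ and that the columns are distinct factorial effects coded $\pm1$, so that $X'X=nI$. Unless stated otherwise, $X$ is arbitrary. A design is a probability vector $\p=(p_1,\ldots,p_n)'$, and its information matrix is
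\[
M(\w,\p)=\sum_{i=1}^n w_ip_i\,\x_i\x_i',\qquad w_i=\frac{(d\mu_i/d\eta_i)^2}{\mu_i(1-\mu_i)}>0,
\]
where $\mu_i$ is the mean and $\eta_i$ the linear predictor at the $i$th condition. The efficiency and the loss of $\p$ are
\[
E(\w,\p)=\left(\frac{|M(\w,\p)|}{\max_{\q}|M(\w,\q)|}\right)^{1/d},\qquad R(\w,\p)=1-E(\w,\p).
\]
The quantity $R(t,c)$ of Yang, Mandal and Majumdar (2010) is $R(\w_t,\p_c)$, where $\w_t$ is the true vector and $\p_c$ is optimal for the chosen vector. Like them, we regard $\w$ as a free positive vector. Our bounds therefore hold for every link function, while statements that a bound is attained refer to free weights.

We say that $\tw$ is \emph{within a factor $\theta$} of $\w$ if
\[
\max_i(\tilde w_i/w_i)\le\theta\,\min_i(\tilde w_i/w_i).
\]
This relation is symmetric. Since multiplying all weights by a constant changes no efficiency, we may then assume $w_i\le\tilde w_i\le\theta w_i$ for all $i$. Under the logit link $|d\log w_i/d\eta_i|\le1$, so errors of at most $\epsilon$ in the linear predictors give $\theta=e^{2\epsilon}$.

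For a set $A$ of conditions, let $\rk(A)$ be the rank of the submatrix $X_A$ of the corresponding rows. Let $\B$ consist of the sets $B$ of $d$ conditions with $\rk(B)=d$. The \emph{saturated design on $B$} puts mass $1/d$ on each point of $B$. For any vector $\mathbf a$ write $a_B=\prod_{i\in B}a_i$. The Cauchy--Binet formula reads
\begin{equation}\label{eq:CB}
|M(\w,\p)|=\sum_{B\in\B}|X_B|^2\,w_B\,p_B .
\end{equation}
We use two standard results. The first is due to Kiefer and Wolfowitz (1960), and the second to Gale (1968) and Edmonds (1971).

\begin{lemma}\label{lem:KW}
All designs that are optimal at $\w$ have the same information matrix $M$. If $\p$ is one of them, then $w_i\x_i'M^{-1}\x_i\le d$ for all $i$, with equality when $p_i>0$. In particular $p_i\le1/d$.
\end{lemma}

\begin{lemma}\label{lem:greedy}
Given nonnegative numbers $\lambda_1,\ldots,\lambda_n$, define for $j=1,\ldots,d$
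\[
\ell_j=\min\big\{z:\rk\{i:\lambda_i\le z\}\ge j\big\},\qquad
h_j=\max\big\{z:\rk\{i:\lambda_i\ge z\}\ge d+1-j\big\}.
\]
Then $\min_{B\in\B}\lambda_B=\prod_j\ell_j$ and $\max_{B\in\B}\lambda_B=\prod_jh_j$.
\end{lemma}

To find the $\ell_j$, go through the rows in increasing order of $\lambda_i$ and keep each row that is independent of those already kept. Decreasing order gives the $h_j$. Thus every minimum or maximum over $\B$ below costs one Gaussian elimination.

\begin{lemma}\label{lem:inf}
For every design $\p$,
\[
E_\infty(\p):=\inf_{\w}E(\w,\p)=d\,\min_{B\in\B}p_B^{1/d}.
\]
\end{lemma}

We write $R_\infty(\p)=1-E_\infty(\p)$. For the $2^2$ model, Lemma~\ref{lem:inf} is Corollary 4.1 of Yang, Mandal and Majumdar (2010). The general case is an easy consequence of (\ref{eq:CB}).

\section{Comparing Two Designs Using a Factorization}

Let $\p$ and $\q$ be nonnegative vectors with all $q_i>0$. They need not sum to one in this section. Put
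\[
\lambda_i=\frac{p_i}{q_i},\qquad \rho(\w)=\frac{|M(\w,\p)|}{|M(\w,\q)|}.
\]
By (\ref{eq:CB}), $\rho(\w)$ is an average of the numbers $\lambda_B$ with positive coefficients proportional to $|X_B|^2w_Bq_B$. Sending the weights on $B$ to infinity concentrates the average on $B$. Hence the infimum and supremum of $\rho$ are $\min_B\lambda_B$ and $\max_B\lambda_B$. Our first theorem splits $\rho$ into $d$ factors, each no more sensitive to $\w$ than the ratio in a one-parameter model.

\begin{theorem}\label{thm:factor}
Suppose all $p_i,q_i>0$, and let $\ell_j,h_j$ be as in Lemma~\ref{lem:greedy}. There are functions $f_1,\ldots,f_d$ such that
\[
\rho(\w)=f_1(\w)\cdots f_d(\w)\quad\mbox{for all }\w,
\]
and the following hold for each $j$.
\begin{itemize}
\item[{\bf (i)}] Either $\ell_j=f_j(\w)=h_j$ for all $\w$, or $\ell_j<f_j(\w)<h_j$ for all $\w$.
\item[{\bf (ii)}] In the second case, whenever $\tw$ is within a factor $\theta$ of $\w$,
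\[
\frac{f_j(\tw)-\ell_j}{h_j-f_j(\tw)}\le\theta\,\frac{f_j(\w)-\ell_j}{h_j-f_j(\w)}.
\]
\end{itemize}
\end{theorem}

Given only the numbers $\ell_j$ and $h_j$, nothing more can be said about the pair $(\rho(\w),\rho(\tw))$. To see this, let rows $j$ and $d+j$ of a $2d\times d$ matrix $X$ both be the $j$th unit vector, with $\lambda_j=\ell_j$ and $\lambda_{d+j}=h_j$. Then $\rho$ is a product of $d$ weighted means of $\ell_j$ and $h_j$, and the odds of the $j$th mean are $w_{d+j}q_{d+j}/(w_jq_j)$. These odds are arbitrary, and an error of a factor $\theta$ can multiply them independently by any numbers in $[1/\theta,\theta]$.

The factors can be recombined without weakening the bound.

\begin{theorem}\label{thm:odds}
Let $m=d$ or $m=n-d$, and put
\[
F(\w)=\rho(\w)^{1/m},\qquad F_-=\min_{B\in\B}\lambda_B^{1/m},\qquad F_+=\max_{B\in\B}\lambda_B^{1/m}.
\]
Suppose $F_-<F_+$, so that $F$ is not constant, and let $O(\w)=(F(\w)-F_-)/(F_+-F(\w))$. If $\tw$ is within a factor $\theta$ of $\w$, then
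\begin{equation}\label{eq:odds}
O(\w)/\theta\le O(\tw)\le\theta\,O(\w).
\end{equation}
\end{theorem}

For $m=d$, $F$ is the usual relative $D$-efficiency of $\p$ with respect to $\q$. Comparing $O(\tw)$ with the odds that correspond to $F=1$ gives a margin of safety for a choice between two designs.

\begin{corollary}\label{cor:rank}
Suppose $F(\w)>1>F_-$. Then $\p$ is at least as efficient as $\q$ at every $\tw$ within a factor
\[
\theta^*=\frac{(F(\w)-F_-)(F_+-1)}{(F_+-F(\w))(1-F_-)}
\]
of $\w$.
\end{corollary}

Equality occurs in (\ref{eq:odds}) for the $2^3$ main-effects model, where $m=4$. Let $H_+$ and $H_-$ be the two regular half-fractions, defined by the sign of the three-factor interaction. Let $\p^\gamma$ spread mass $\gamma$ evenly over $H_+$ and mass $1-\gamma$ evenly over $H_-$, and let $\w^\omega$ equal $1$ on $H_+$ and $\omega$ on $H_-$. Then
\begin{equation}\label{eq:cube}
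M(\w^\omega,\p^\gamma)=\{\gamma+(1-\gamma)\omega\}\,I.
\end{equation}
For $\p=\p^\gamma$ and $\q=\p^{\delta}$ with $0<\delta<\gamma<1$, we get $O(\w^\omega)=\delta/\{(1-\delta)\omega\}$. Dividing $\omega$ by $\theta$ multiplies this by exactly $\theta$.

Moreover, in no $2^k$ model can $m$ be replaced by a positive number below $\min(d,n-d)$. Since $F=(F_-+OF_+)/(1+O)$, inequality (\ref{eq:odds}) implies that $\rho$ changes by a factor of at most $\theta^m$. Now take $B,B'\in\B$ with $\#(B\setminus B')=s$, and take $\p,\q$ close to the saturated designs on $B,B'$. Multiplying the weights on $B\setminus B'$ by $\theta$ multiplies $\rho$ by nearly $\theta^s$, so $m\ge s$. In a $2^k$ model, $d\,\#A=\operatorname{tr}(X_A'X_A)\le n\rk(A)$ for every $A$. The matroid union theorem (Oxley (2011)) then gives
\[
\max_{B,B'\in\B}\#(B\cup B')=\min_A\{2\rk(A)+n-\#A\}\ge\min(2d,n),
\]
so $s=\min(d,n-d)$ occurs.

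\section{Robustness for General Designs}

\subsection{Arbitrary designs}

The optimal design changes with the weights, and it is rarely available in closed form. Theorem~\ref{thm:odds} avoids this difficulty because it holds for all competitors $\q$ at once.

\begin{theorem}\label{thm:main}
Let $\p$ be any design, and let $m=d$ or $m=n-d$. If $\tw$ is within a factor $\theta$ of $\w$, then
\begin{equation}\label{eq:eff}
E(\tw,\p)^{d/m}\ge\frac1\theta\,E(\w,\p)^{d/m}+\Big(1-\frac1\theta\Big)E_\infty(\p)^{d/m}.
\end{equation}
\end{theorem}

With $m=d$ this is (\ref{eq:main}). When $n<2d$, the choice $m=n-d$ gives a stronger bound, by the inequality between power means.

The theorem is sharp for every $\theta$. In (\ref{eq:cube}), take $\gamma\le1/2$ and $\omega\le1$. The saturated design on $H_+$ is then optimal, with determinant one. Hence $E(\w^\omega,\p^\gamma)=\gamma+(1-\gamma)\omega$, while $E_\infty(\p^\gamma)=\gamma$. Equality holds in (\ref{eq:eff}) for $\w=\w^\omega$ and $\tw=\w^{\omega/\theta}$.

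Yang, Mandal and Majumdar (2010) measure robustness by $R_{\max}(c)$, the largest loss of $\p_c$ over all weights in a range $[\alpha,\beta]$. Up to scale, these are the weights within a factor $\beta/\alpha$ of $\mathbf 1=(1,\ldots,1)'$. So in every model
\[
R_{\max}(c)\le\frac\alpha\beta\,R(\mathbf 1,\p_c)+\Big(1-\frac\alpha\beta\Big)R_\infty(\p_c),
\]
where $R(\mathbf 1,\p_c)$ is the loss of $\p_c$ in the ordinary linear model.

\subsection{Locally optimal designs}

Now suppose that $\p$ is optimal at the assumed vector $\w$. Let $R_\theta$ be the maximum of $R(\tw,\p)$ over all $\tw$ within a factor $\theta$ of $\w$. Theorem~\ref{thm:main} gives $R_\theta\le(1-1/\theta)R_\infty(\p)$. In this special case a direct argument, which refines the efficiency bound of Atwood (1969), gives more.

\begin{theorem}\label{thm:local}
Let $\p$ be optimal at $\w$, and put $b_i=1/\theta+(1-1/\theta)\,d\,p_i$.
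\begin{itemize}
\item[{\bf (i)}] We have
\[
R_\theta\le1-\min_{B\in\B}b_B^{1/d}\le\Big(1-\frac1\theta\Big)R_\infty(\p).
\]
\item[{\bf (ii)}] The first inequality is an equality if, for some $B$ minimizing $b_B$, the saturated design on $B$ is also optimal at $\w$.
\item[{\bf (iii)}] Suppose $\theta>1$ and $0<R_\infty(\p)<1$. Then $R_\theta=(1-1/\theta)R_\infty(\p)$ if and only if there is a $B\in\B$ such that $p_i=E_\infty(\p)/d$ for all $i\in B$ and the saturated design on $B$ is optimal at $\w$.
\end{itemize}
\end{theorem}

Part (i) is useful for designs with empty cells, which may have $R_\infty(\p)=1$. For instance, if $\p$ is itself saturated it gives $R_\theta\le1-\theta^{-s/d}$, where $s$ is the rank of the omitted rows.

For the $2^2$ main-effects model we may take $m=1$ in Theorem~\ref{thm:main}. With $p_1\ge p_2\ge p_3\ge p_4$, this gives
\begin{equation}\label{eq:22}
(1-R_\theta)^3\ge\frac1\theta+\Big(1-\frac1\theta\Big)\,27\,p_2p_3p_4 .
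\end{equation}
The guarantee is best for the uniform design and worst for a saturated one. This agrees with the pattern in the simulations of Yang, Mandal and Majumdar (2010). Theorem~\ref{thm:local} shows that in every model the guarantee is governed by the least replicated saturated set.

\section{Robustness of the Uniform Design}

\subsection{Maximum loss in $2^k$ models}

In a $2^k$ model the uniform design is optimal at $\w=\mathbf 1$, with information matrix $I$, and $E_\infty=d/n$. By Lemma~\ref{lem:KW}, the saturated design on $B$ is optimal at $\mathbf 1$ exactly when $X_B'X_B=dI$. Theorems~\ref{thm:main} and \ref{thm:local} therefore give the following.

\begin{corollary}\label{cor:unif}
In a $2^k$ model, let $R^{(u)}_{\max}$ be the maximum loss of the uniform design over $\alpha\le w_i\le\beta$, and let $\theta=\beta/\alpha>1$. Then, with $m=\min(d,n-d)$,
\[
R^{(u)}_{\max}\le1-\left\{\frac1\theta+\Big(1-\frac1\theta\Big)\Big(\frac dn\Big)^{d/m}\right\}^{m/d}\le\Big(1-\frac1\theta\Big)\Big(1-\frac dn\Big).
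\]
The maximum loss equals the last expression if and only if some $d$ rows of $X$ form a Hadamard matrix.
\end{corollary}

The equality case includes the main-effects model whenever a Hadamard matrix of order $k+1$ exists, as in the illustration of section 1. For the $2^4$ model with all main effects and two-factor interactions, and $0.05\le w_i\le0.25$, the loss is below 24\%. The bound of Mandal, Yang and Majumdar (2010) allows 80\% here.

\subsection{Two examples}

For the plum root-stock experiment, Yang, Mandal and Majumdar (2010) report the fitted weights $\w=(0.244,0.128,0.221,0.221)'$ and the optimal design $\p=(0.2818,0.1686,0.2748,0.2748)'$. By (\ref{eq:22}), $\p$ is at least 87\% efficient at all weights within a factor $2$ of these. To compare $\p$ with the uniform design, take $m=1$. Then $F(\w)=1.028$, $F_-=0.815$ and $F_+=1.362$, and Corollary~\ref{cor:rank} gives $\theta^*\approx1.24$. In this small model $\rho$ is a ratio of linear forms in the $1/w_i$, so the exact threshold can be found directly; it is $1.26$. The elementary bound, that a relative efficiency changes by a factor of at most $\theta$, certifies only $1.009$.

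Example 3.2.1 of Yang, Mandal and Majumdar (2016) concerns the $2^3$ main-effects model, with expected weight $0.042$ at two opposite corners and $0.119$ elsewhere. The optimal design for these weights is uniform on the other six points. Against the uniform design on all eight points, with $m=4$, we have $F(\w)=1.083$, $F_-=0$ and $F_+=4/3$. Hence $\theta^*\approx1.44$, while the elementary bound certifies $1.08$. Here the worst error multiplies the two small weights by $\theta$, and the exact threshold is $1.57$.

\section{Discussion}

The bound (\ref{eq:main}) needs only the loss at the assumed weights and one greedy computation. Its right side is convex in $\p$, so the design with the best guarantee can be found by convex programming.

The results depend on the use of the determinant. Consider estimating $\beta_1-\beta_2$ when $X$ has rows $(1,0)$, $(0,1)$ and $(1,1)$. With $u_i=w_ip_i$, the variance is $(u_1+u_2+4u_3)/(u_1u_2+u_1u_3+u_2u_3)$. This is constant in $u_3$ if $u_1=u_2$, and strictly decreasing in $u_3$ otherwise. The efficiency of $(1/4,1/4,1/2)$ relative to the uniform design is therefore at least $3/4$, with equality exactly when $w_1=w_2$. So the odds vanish at some weights and not at others, and no analogue of (\ref{eq:odds}) holds for $c$-optimality.

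Two questions remain. For model matrices other than those of $2^k$ models, we do not know whether $m$ can always be lowered to the largest value of $\#(B\setminus B')$. We also do not know how much the bounds improve when both weight vectors are required to come from a specified link function.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\large\bf Appendix}\end{center}

\textbf{\emph{1. Proof of Lemma~\ref{lem:inf}}}

Let $B_0$ minimize $p_B$. Every design $\q$ has $q_B\le d^{-d}$, so $p_B\ge d^dp_{B_0}q_B$ for all $B\in\B$. By (\ref{eq:CB}), $E(\w,\p)^d\ge d^dp_{B_0}$. Conversely, let $\q$ be the saturated design on $B_0$, and let $w_i=K$ on $B_0$ and $w_i=1$ elsewhere. By (\ref{eq:CB}), $|M(\w,\p)|/|M(\w,\q)|\to d^dp_{B_0}$ as $K\to\infty$. \hfill$\Box$

\textbf{\emph{2. Proof of Theorem~\ref{thm:factor}}}

{\it Step 1: a path from $\p$ to $\q$.} For $z>0$ let
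\[
P(z)=\sum_{i:\,\lambda_i\ge z}w_ip_i\x_i\x_i',\qquad Q(z)=\sum_{i:\,\lambda_i<z}w_iq_i\x_i\x_i',
\]
and
\[
N(z)=P(z)+zQ(z)=\sum_iw_i\max(p_i,zq_i)\,\x_i\x_i'.
\]
The matrix $N(z)$ is positive definite and continuous in $z$. It equals $M(\w,\p)$ for $z\le\min_i\lambda_i$ and $zM(\w,\q)$ for $z\ge\max_i\lambda_i$. Away from the points $\lambda_i$, its derivative is $Q(z)$.

Since $P(z)+Q(z)$ is positive definite, one congruence takes $P(z)$ and $Q(z)$ to $\operatorname{diag}(a_j)$ and $\operatorname{diag}(1-a_j)$, where $0\le a_1\le\cdots\le a_d\le1$. Put $g_j(z)=a_j/(1-a_j)\in[0,\infty]$. Then, away from the $\lambda_i$,
\begin{equation}\label{eq:deriv}
\frac{d}{dz}\log|N(z)|=\operatorname{tr}\{N(z)^{-1}Q(z)\}=\sum_{j=1}^d\frac1{z+g_j(z)}.
\end{equation}
By the Courant--Fischer theorem,
\begin{equation}\label{eq:CF}
g_j(z)=\min_{\dim V=j}\ \max_{\y\in V\setminus\{0\}}\frac{\y'P(z)\y}{\y'Q(z)\y}.
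\end{equation}
As $z$ increases, $P(z)$ decreases and $Q(z)$ increases in the Loewner order. So $g_j$ is a nonincreasing step function.

The number of finite $g_j(z)$ is the rank of $Q(z)$, which is $\rk\{i:\lambda_i<z\}$. The number of zero $g_j(z)$ is the nullity of $P(z)$, which is $d-\rk\{i:\lambda_i\ge z\}$. Hence $g_j(z)<\infty$ if and only if $z>\ell_j$, and $g_j(z)=0$ if and only if $z>h_j$. In particular $\ell_j\le h_j$, and $0<g_j<\infty$ on $(\ell_j,h_j]$, whatever $\w$ may be.

{\it Step 2: the factors.} Integrating (\ref{eq:deriv}) over $(0,Z)$ with $Z\ge\max_i\lambda_i$ gives
\[
d\log Z-\log\rho(\w)=\sum_{j=1}^d\left\{\int_{\ell_j}^{h_j}\frac{dz}{z+g_j(z)}+\log\frac Z{h_j}\right\}.
\]
Thus $\rho=\prod_jf_j$, where
\begin{equation}\label{eq:fj}
f_j(\w)=h_j\exp\left\{-\int_{\ell_j}^{h_j}\frac{dz}{z+g_j(z)}\right\}.
\end{equation}
The integrand lies strictly between $0$ and $1/z$, which proves (i).

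{\it Step 3: changing the weights.} Fix $j$ with $\ell_j<h_j$ and drop the subscript. If $g$ is replaced in (\ref{eq:fj}) by a constant $\gamma>0$, the result is
\[
\varphi(\gamma)=h\,\frac{\ell+\gamma}{h+\gamma},\qquad\mbox{and}\qquad\frac{\varphi(\gamma)-\ell}{h-\varphi(\gamma)}=\frac\gamma h .
\]
Choose $\gamma$ so that $\varphi(\gamma)=f(\w)$. To prove (ii) it suffices to show that $f(\tw)\le\varphi(\theta\gamma)$.

We use a single-crossing argument of a classical kind (Karlin and Novikoff (1963)). On $(\ell,h]$ put
\[
D(z)=\frac1{z+g(z)}-\frac1{z+\gamma},\qquad
K(z)=\theta\cdot\frac{z+g(z)}{z+\theta g(z)}\cdot\frac{z+\gamma}{z+\theta\gamma}.
\]
The choice of $\gamma$ gives $\int_\ell^hD=0$, and direct calculation gives
\[
\frac1{z+\theta g(z)}-\frac1{z+\theta\gamma}=K(z)D(z).
\]
The function $s\mapsto(1+s)/(1+\theta s)$ is nonincreasing, and both $g(z)/z$ and $\gamma/z$ decrease in $z$. So $K$ is nondecreasing. Also $D(z)$ has the sign of $\gamma-g(z)$, so every point with $D<0$ lies to the left of every point with $D>0$. Hence there is a constant $K_0$ with $(K-K_0)D\ge0$ throughout, and $\int KD=\int(K-K_0)D\ge0$. That is,
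\begin{equation}\label{eq:cross}
\int_\ell^h\frac{dz}{z+\theta g(z)}\ge\int_\ell^h\frac{dz}{z+\theta\gamma}.
\end{equation}

Finally, let $\tilde g$ be the function $g$ computed from $\tw$. By (\ref{eq:CF}) it is unchanged when $\tw$ is rescaled, so we may assume $w_i\le\tilde w_i\le\theta w_i$. In passing from $\w$ to $\tw$, the numerator in (\ref{eq:CF}) grows by a factor of at most $\theta$, and the denominator does not decrease. So $\tilde g\le\theta g$. Now (\ref{eq:fj}) and (\ref{eq:cross}) give $f(\tw)\le\varphi(\theta\gamma)$. \hfill$\Box$

\textbf{\emph{3. Proof of Theorem~\ref{thm:odds}}}

By continuity we may assume that all $p_i>0$.

{\it Case 1: $m=d$.} By Theorem~\ref{thm:factor} and Lemma~\ref{lem:greedy}, $F$, $F_-$ and $F_+$ are the geometric means of the $f_j$, the $\ell_j$ and the $h_j$, respectively. For $s,t\ge0$, let $G(s,t)$ be the harmonic mean of $\tanh(s/2)$ and $\tanh(t/2)$, taken to be $0$ if $st=0$. The harmonic mean is concave and nondecreasing in each argument, and $\tanh$ is concave on $[0,\infty)$. So $G$ is concave.

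If $0<\ell<f<h$ and $o=(f-\ell)/(h-f)$, then
\begin{equation}\label{eq:G}
\frac{d\log f}{d\log o}=\frac{(f-\ell)(h-f)}{f(h-\ell)}=G\Big(\log\frac f\ell,\ \log\frac hf\Big).
\end{equation}
The second equality holds because the two hyperbolic tangents are $(f-\ell)/(f+\ell)$ and $(h-f)/(h+f)$.

Put $w_i(\tau)=w_i^{1-\tau}\tilde w_i^{\tau}$ for $0\le\tau\le1$. Then $\w(\tau)$ is within a factor $\theta^{|\tau-\sigma|}$ of $\w(\sigma)$. By Theorem~\ref{thm:factor}(ii), applied in both directions, the log odds of $f_j(\w(\tau))$ are Lipschitz in $\tau$ with constant $\log\theta$ whenever $\ell_j<h_j$. The remaining factors are constant. By (\ref{eq:G}) and Jensen's inequality, for almost every $\tau$,
\[
\left|\frac{d\log F}{d\tau}\right|\le\frac{\log\theta}d\sum_{j=1}^dG\Big(\log\frac{f_j}{\ell_j},\log\frac{h_j}{f_j}\Big)
\le(\log\theta)\,G\Big(\log\frac F{F_-},\log\frac{F_+}F\Big).
\]
Applying (\ref{eq:G}) to $F$ turns this into $|d\log O/d\tau|\le\log\theta$. The function $O(\w(\tau))$ is smooth and positive, so integration gives (\ref{eq:odds}).

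{\it Case 2: $m=n-d$.} Let $Y$ be an $n\times(n-d)$ matrix of full column rank with $X'Y=0$. For a positive diagonal matrix $U$ we have $(UX,Y)=U(X,U^{-1}Y)$. The products $(X,Y)'(UX,Y)$ and $(X,Y)'(X,U^{-1}Y)$ are both block triangular, and taking their determinants gives
\[
|X'UX|\,|Y'Y|=|U|\,|X'X|\,|Y'U^{-1}Y|.
\]
Consequently $\rho(\w)$ is the constant $\prod_i\lambda_i$ times the corresponding ratio for the model matrix $Y$, the vectors $(1/p_i)$ and $(1/q_i)$, and the weights $(1/w_i)$. Since $F_-$ and $F_+$ are the infimum and supremum of $F$, a constant multiple does not affect $O$. Taking reciprocals of the weights preserves the relation of being within a factor $\theta$. The result follows from Case 1 applied to $Y$. \hfill$\Box$

\textbf{\emph{4. Proof of Theorem~\ref{thm:main}}}

Let $\q$ be any design with all $q_i>0$. We claim that
\[
F(\tw)-F_-\ge\{F(\w)-F_-\}/\theta .
\]
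This is clear if $F(\tw)\ge F(\w)$. Otherwise $F_+-F(\tw)>F_+-F(\w)$, and the claim follows from the first inequality in (\ref{eq:odds}). Hence
\[
F(\tw)\ge\frac1\theta F(\w)+\Big(1-\frac1\theta\Big)F_- .
\]
By definition $F(\w)\ge E(\w,\p)^{d/m}$. Since $q_B\le d^{-d}$, Lemma~\ref{lem:inf} gives $F_-\ge E_\infty(\p)^{d/m}$. Letting $\q$ tend to a design that is optimal at $\tw$ yields (\ref{eq:eff}). \hfill$\Box$

\textbf{\emph{5. Proof of Theorem~\ref{thm:local}}}

Replacing $\x_i$ by $\sqrt{w_i}\,\x_i$, we may assume $\w=\mathbf 1$ and $\tw=\mathbf r\in[1,\theta]^n$. Put
\[
M=M(\mathbf 1,\p),\quad\tilde M=M(\mathbf r,\p),\quad M_i=M+(r_i-1)p_i\x_i\x_i',\quad\delta_i=\x_i'M^{-1}\x_i .
\]

{\it Part (i).} We have $\tilde M\ge M_i$ in the Loewner order. By Lemma~\ref{lem:KW}, $\delta_i\le d$ and $d\,p_i\le1$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
r_i\x_i'\tilde M^{-1}\x_i\le r_i\x_i'M_i^{-1}\x_i=\frac{r_i\delta_i}{1+(r_i-1)p_i\delta_i}\le\frac{r_id}{1+(r_i-1)d\,p_i}\le\frac d{b_i}.
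\end{equation}
Let $\q$ be optimal at $\mathbf r$. By (\ref{eq:CB}), the inequality of arithmetic and geometric means for eigenvalues, and (\ref{eq:SM}),
\begin{equation}\label{eq:chain}
\min_{B\in\B}b_B\,|M(\mathbf r,\q)|\le\Big|\sum_ib_ir_iq_i\x_i\x_i'\Big|
\le|\tilde M|\Big(\frac1d\sum_iq_ib_ir_i\x_i'\tilde M^{-1}\x_i\Big)^d\le|\tilde M|.
\end{equation}
This is the first inequality. For the second, the geometric mean is concave and homogeneous, so
\begin{equation}\label{eq:GM}
b_B^{1/d}\ge\frac1\theta+\Big(1-\frac1\theta\Big)d\,p_B^{1/d}\ge\frac1\theta+\Big(1-\frac1\theta\Big)E_\infty(\p).
\end{equation}
When $\theta>1$ and $p_B>0$, the first step in (\ref{eq:GM}) is strict unless $\p$ is constant on $B$.

{\it Part (ii), and sufficiency in (iii).} Suppose the saturated design $\q$ on $B$ is optimal at $\mathbf 1$. By Lemma~\ref{lem:KW}, $M=d^{-1}\sum_{i\in B}\x_i\x_i'$. Take $r_i=\theta$ on $B$ and $r_i=1$ elsewhere. Then
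\[
\tilde M=\frac\theta d\sum_{i\in B}b_i\x_i\x_i',\qquad M(\mathbf r,\q)=\frac\theta d\sum_{i\in B}\x_i\x_i',
\]
so $E(\mathbf r,\p)\le b_B^{1/d}$. Together with (i), this proves both statements.

{\it Necessity in (iii).} Let $\mathbf r$ attain $R_\theta=(1-1/\theta)R_\infty(\p)$, let $\q$ be optimal at $\mathbf r$, and let $S$ be the support of $\q$. Equality then holds throughout (\ref{eq:chain}), and $\min_Bb_B^{1/d}$ equals the right side of (\ref{eq:GM}).

Equality in the last step of (\ref{eq:chain}) forces equality throughout (\ref{eq:SM}) for every $i\in S$. In particular $\delta_i=d$ and $\x_i\ne0$, so $i$ belongs to some $B\in\B$ contained in $S$. Equality in the first step of (\ref{eq:chain}) shows that each such $B$ minimizes $b_B$, and so gives equality in (\ref{eq:GM}). Hence $p_i=E_\infty(\p)/d$ for all $i\in S$. As $0<d\,p_i<1$, equality in the last step of (\ref{eq:SM}) gives $r_i=\theta$ on $S$.

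Fix $i\in S$. For positive definite $A$, the function $2\y'\x_i-\y'A\y$ has maximum $\x_i'A^{-1}\x_i$, attained only at $\y=A^{-1}\x_i$. The maxima for $A=\tilde M$ and $A=M_i$ agree, and $\tilde M\ge M_i$. So the two maximizers coincide, and $\y=M_i^{-1}\x_i$ satisfies
\[
0=\y'(\tilde M-M_i)\y=\sum_{k\ne i}(r_k-1)p_k(\x_k'\y)^2 .
\]
Since $\y$ is a nonzero multiple of $M^{-1}\x_i$, it follows that $\x_k'M^{-1}\x_i=0$ for all other $k\in S$. The vectors $M^{-1/2}\x_i/\sqrt d$, $i\in S$, are therefore orthonormal, and they span $\mathbb R^d$. Thus $S\in\B$ and $d^{-1}\sum_{i\in S}\x_i\x_i'=M$, so the saturated design on $S$ is optimal at $\mathbf 1$. \hfill$\Box$

\section*{References}
\small
\setlength{\parskip}{4pt}

Atwood, C. L. (1969). Optimal and efficient designs of experiments. \emph{Ann. Math. Statist.} 40, 1570--1602.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 219--227.

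Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. \emph{Biometrika} 62, 121--128.

Edmonds, J. (1971). Matroids and the greedy algorithm. \emph{Math. Programming} 1, 127--136.

Gale, D. (1968). Optimal assignments in an ordered set: an application of matroid theory. \emph{J. Combin. Theory} 4, 176--180.

Gautier, A. and Tudisco, F. (2018). The contractivity of cone-preserving multilinear mappings. arXiv:1808.04180.

Idais, O. (2026). On the robustness of locally D-optimal designs under parameter uncertainty in single-factor generalized linear models. arXiv:2611.11785.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.} 13, 1251--1279.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.

Knott, M. (1975). On the minimum efficiency of least squares. \emph{Biometrika} 62, 129--132.

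Lemmens, B. and Nussbaum, R. (2013). Birkhoff's version of Hilbert's metric and its applications in analysis. arXiv:1304.7921.

Mandal, A., Yang, J. and Majumdar, D. (2010). Optimal designs for two-level factorial experiments with binary response. arXiv:1003.1557.

Oxley, J. (2011). \emph{Matroid Theory}, 2nd edition. Oxford University Press.

Wiens, D. P. (2015). Robustness of design. In \emph{Handbook of Design and Analysis of Experiments}, Chapter 20. CRC Press.

Yang, J., Mandal, A. and Majumdar, D. (2010). Robustness of optimal designs for $2^2$ experiments with binary response. arXiv:1005.1982.

Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. \emph{Statist. Sinica} 26, 385--411. arXiv:1109.5320.

\end{document}
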